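# Sharp Conditioning of Underdamped Langevin Flows for Log-concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Underdamped Langevin dynamics carries a distribution padded with Gaussian velocities to the standard Gaussian, and an ODE reproduces its marginals. Lee, Pabbaraju, Sevekari and Risteski (2021) built affine coupling networks from the flow map of this ODE. Their key lemma asserts that the map has condition number $\kappa^{O(1)}$ when the potential has Hessian between $I$ and $\kappa I$.

We determine the true conditioning. For fixed friction $\gamma$ and dimension at least three, the worst-case Lipschitz constants of the map and of its inverse are
$$\exp\big((c_*+o(1))(\kappa/\gamma^2)^{1/6}\big),\qquad c_*=1.13\ldots.$$
In particular, the lemma is false. An explicit example in dimension four has growth of the same order even in mean square. The cause is parametric resonance in a Hamiltonian system contained in the flow. Other ODEs with the same marginals behave very differently. The one used in kinetic score-based models has sharp Lipschitz constants of order $\kappa^{1/2}$ and $\kappa^{1/3}$, and its noise-to-data map is $O(1)$-Lipschitz. Exactly one member of the family satisfies Caffarelli's contraction bound, and it restores the approximation theorem of Lee et al.

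## 1 Introduction

A normalizing flow represents a distribution as the image of a Gaussian under an invertible map. Likelihood training uses the map in both directions, so one wants the singular values of its Jacobian to be neither large nor small.

Suppose that $p\propto e^{-U}$ with $I\preceq\nabla^2U\preceq\kappa I$. Overdamped Langevin dynamics then gives an ideal map: the associated ODE sends the Gaussian to $p$ with all singular values in $[\kappa^{-1/2},1]$ (Kim and Milman, 2012; Mikulincer and Shenfeld, 2023). Lee et al. (2021) instead pad $p$ with Gaussian velocities and run *underdamped* Langevin dynamics, whose two groups of variables suit affine couplings. The same dynamics underlies the score-based models of Dockhorn et al. (2022).

Lee et al. state a polynomial bound for the conditioning of their flow map, and expect its exponent to be loose by a factor of two. The marginals of the dynamics do stay log-concave, with Hessian between $I$ and $\kappa I$. However, marginals do not determine a flow, and the two papers above use different ODEs. This suggests the following.

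**Question:** *How well-conditioned is the underdamped Langevin flow, and how much does the answer depend on the ODE chosen to realize its marginals?*

We answer this sharply. The table gives the worst-case Lipschitz constants of three ODEs with identical marginals. None of the bounds depends on the dimension.

| ODE | Data to noise | Noise to padded data |
|---|---|---|
| Ma et al. (2021), used by Lee et al. | $\exp\Theta(\kappa^{1/6})$ | $\exp\Theta(\kappa^{1/6})$ |
| Score-based probability flow | $\Theta(\kappa^{1/2})$ | $\Theta(\kappa^{1/3})$ |
| Corrected flow of Theorem 3(b) | $\kappa^{1/2}$ | $1$ |

Two observations drive the proofs. First, in rotating coordinates each of these ODEs is exactly the overdamped flow plus a multiple of a Hamiltonian flow. Second, the Hessian seen along a trajectory, in the directions transverse to it, can be prescribed almost freely. Together they turn the worst case over distributions into a control problem for a linear oscillator.

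## 2 Overview of results

### 2.1 Notation

Matrix norms are operator norms, and dots denote derivatives in $t$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

**Definition 1.** $\mathcal P(d,\kappa)$ is the set of densities $p\propto e^{-U}$ on $\mathbb R^d$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$.

Let $p_t$ be the law of $z_t=(x_t,v_t)$ under
$$dx_t=v_t\,dt,\qquad dv_t=-(x_t+\gamma v_t)\,dt+\sqrt{2\gamma}\,dB_t,\qquad p_0=p\times\mathcal N(0,I_d).\tag{1}$$
The stationary law is $p^*=\mathcal N(0,I_{2d})$. We let $2\times2$ matrices act blockwise on $\mathbb R^{2d}$, and put
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A=\begin{bmatrix}0&1\\-1&-\gamma\end{bmatrix}.$$

**Definition 2.** For a continuous function $k(t)$, the *$k$-flow* is the flow, started at time $0$, of
$$\dot z=Az-\gamma\,(0,\nabla_v\ln p_t(z))+k(t)\,J\nabla\ln p_t(z).\tag{2}$$

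Since $\operatorname{div}(J\nabla p_t)=0$, the continuity equation of (2) is the Fokker–Planck equation of (1). So every $k$-flow pushes $p_0$ to $p_t$.

For $k=1$, equation (2) reads $\dot z=A(\nabla\ln p_t-\nabla\ln p^*)$. This is the ODE of Lee et al., and we call its flow map $T_t$. For $k=0$ it is the probability flow ODE of score-based modelling (Song et al., 2021; Dockhorn et al., 2022), and we call its flow map $S_t$.

**Definition 3.** $M^\pm=M^\pm(d,\kappa,\gamma)$ is the supremum of $\|DT_t(z)^{\pm1}\|$ over $p\in\mathcal P(d,\kappa)$, $t\ge0$ and $z\in\mathbb R^{2d}$.

### 2.2 Main results

**Theorem 1.**

(a) *Fix $\gamma>0$. As $\kappa\to\infty$, uniformly in $d\ge3$,*
$$\ln M^\pm=(c_*+o(1))\Big(\frac{\kappa}{\gamma^2}\Big)^{1/6},\qquad c_*=\Big(\frac32\Big)^{1/3}\frac{\Gamma(1/3)\Gamma(1/6)}{6\sqrt{2\pi}}.$$
*For $d=2$, $\ln M^\pm=\Theta(\kappa^{1/6})$. For each $\kappa$, one distribution and one point give these lower bounds at all times $t\ge1$.*

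(b) *For all $d\ge4$, $\kappa\ge4$ and $\gamma>0$, with absolute constants,*
$$\ln\max(M^+,M^-)\asymp\ln\kappa+(\kappa/\gamma^2)^{1/6}+1/\gamma.$$

The extremal points in part (a) lie far in the tails. The next theorem shows that growth of the same order occurs near the origin and survives averaging. We identify $\mathbb R^4$ with $\mathbb C^2$.

**Theorem 2.** *There are absolute constants $\varepsilon,c>0$ such that, for $\kappa\ge4$ and $0<\gamma\le\sqrt\kappa$, the density*
$$p(x)\propto e^{-|q|^2/2}\Big(1-\varepsilon\operatorname{Re}(\bar q_1^{\,2}q_2^2)\,e^{-|q|^2/2}\Big),\qquad q=\sqrt{\kappa/2}\;x,$$
*lies in $\mathcal P(4,\kappa)$ and satisfies, for all $t\ge(\gamma\kappa)^{-1/3}$,*
$$\mathbb E_{z\sim p_0}\|DT_t(z)^{\pm1}\|^2\ge\frac c\kappa\exp\big(c(\kappa/\gamma^2)^{1/6}\big).$$
*Trajectories that stay in the ball of radius $3$ up to time $t$ already contribute this much.*

**Theorem 3.** *Fix $\gamma>0$.*

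(a) *There is $C=C(\gamma)$ such that, for all $d$, $\kappa$, $p\in\mathcal P(d,\kappa)$ and $t$,*
$$\operatorname{Lip}(S_t)\le C\kappa^{1/2},\qquad\operatorname{Lip}(S_t^{-1})\le C\kappa^{1/3},$$
*and the $x$-component of $S_t^{-1}$ is $C$-Lipschitz. For $d\ge2$, both powers of $\kappa$ are attained up to constants at every $t\ge1$.*

(b) *Given $d$ and $\kappa>1$, there is exactly one continuous $k$ whose inverse flow maps are $1$-Lipschitz for all $p\in\mathcal P(d,\kappa)$ and all $t$. It is $k=\gamma\sin\varphi\cos\varphi$, with $\varphi$ as in (6) below. The Jacobian of this flow has all singular values in $[1,\sqrt\kappa]$.*

**Remark 1.** Theorems 1 and 2 refute the lemma in Section 4.2 of Lee et al., which claims $M^\pm\le(1+\frac{2+\gamma}{2-\gamma}(\kappa-1))^{2/\gamma}$ for $\gamma<2$. The proof in their Appendix A.3 bounds $\|A\nabla^2\ln(p_t/p^*)\|$ by a quantity below $1$. For $p=\mathcal N(0,I/\kappa)$ this norm starts at $\kappa-1$, and its time integral has order $\kappa^{2/3}$. Once corrected, their Grönwall argument gives $\exp O(\kappa^{2/3})$. Their networks approximate $T_t^{-1}$ in $C^1$ on a large ball, so by Theorem 2 they can be exponentially ill-conditioned too.

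**Remark 2.** The *statement* of their main theorem survives. In Appendix E we recover it from the flow of Theorem 3(b) by standard tools, with singular values in $[(1-\epsilon)\kappa^{-1/2},1+\epsilon]$.

**Remark 3.** By Theorem 1(b), in dimension at least four $T_t$ is polynomially conditioned if and only if $\gamma=\Omega(\sqrt\kappa/\ln^3\kappa)$. No bounded friction suffices.

**Remark 4.** Theorems 1(a) and 3(a) also hold for padding $\mathcal N(0,\beta I)$ with fixed $\beta>0$. The constant $c_*$ becomes $c_*/\sqrt\beta$, and $C$ depends on $\beta$ (Appendix F). This covers the setting of Dockhorn et al., which is $\gamma=2$, $\beta=0.04$ in our units.

## 3 Preliminaries

### 3.1 Ornstein–Uhlenbeck smoothing

Put $\sigma^2=1-e^{-2s}$. Let $e^{-U_s}$ be the density of $X=e^{-s}x+\sigma Z$, where $x\sim p$ and $Z\sim\mathcal N(0,I)$ are independent. The conditional law of $x$ given $X$ is
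$$\mu_{s,X}\propto\exp\big(-U(x)-|X-e^{-s}x|^2/2\sigma^2\big).$$
Differentiating under the integral gives
$$\nabla U_s(X)-X=e^{-s}\,\mathbb E_{\mu_{s,X}}[\nabla U(x)-x],\qquad\nabla^2U_s(X)=\frac I{\sigma^2}-\frac{e^{-2s}}{\sigma^4}\operatorname{Cov}(\mu_{s,X}).\tag{3}$$
If the covariance equals $(K+e^{-2s}\sigma^{-2}I)^{-1}$, the last expression equals
$$g_s(K):=(\sigma^2I+e^{-2s}K^{-1})^{-1}.$$

A density whose potential has Hessian between $aI$ and $bI$ has covariance between $I/b$ and $I/a$, by the Cramér–Rao and Brascamp–Lieb inequalities. Applying this to $\mu_{s,X}$ gives the well-known bounds
$$I\preceq\nabla^2U_s\preceq\tau^{-1}I,\qquad\tau:=1-(1-1/\kappa)e^{-2s}.\tag{4}$$
We write $\lambda=1/\tau-1$. Then
$$\lambda\le\min\big(\kappa,(e^{2s}-1)^{-1}\big),\qquad\lambda\,ds=\frac{d\tau}{2\tau},\qquad\int_0^\infty\lambda\,ds=\tfrac12\ln\kappa.\tag{5}$$

### 3.2 Dynamical systems and invariant cones

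Both exponential lower bounds use a version of the standard cone argument (Katok and Hasselblatt, 1995).

**Lemma 1.** *Let $0<\delta\le1/10$. Suppose that $y=(y_+,y_*)\in\mathbb R\times\mathbb R^m$ solves*
$$\dot y=(\rho y_+,By_*)+Ey,\qquad y(0)=(1,0),$$
*where $\rho(t)\ge0$, $B(t)+B(t)^\top\preceq0$, and $\|E(t)\|\le\delta\rho(t)+e(t)$ with $e\ge0$ and $\int_0^Te\le\delta$. Then*
$$y_+(T)\ge\exp\Big((1-2\delta)\int_0^T\rho\,dt-2\delta\Big).$$

*Proof.* As long as $b:=|y_*|/y_+\le1$, we have $|y|\le2y_+$. Hence, almost everywhere,
$$\tfrac d{dt}\ln y_+\ge\rho-2(\delta\rho+e),\qquad\dot b\le-\rho b+4(\delta\rho+e).$$
The second inequality gives $b\le4\delta+4\int e\le8\delta<1$, so both hold on all of $[0,T]$. Integrate the first. ∎

## 4 Proof Sketch of Theorem 1

### 4.1 Overview of strategy

Noise enters (1) only through the velocity, so by time $t$ it has blurred the data by a variance of order $\gamma t^3$. Features of $U$ at scale $\kappa^{-1/2}$ therefore persist until $t\approx(\gamma\kappa)^{-1/3}$. We will see that during this time $T_t$ performs Hamiltonian motion in the potential $U$, at frequencies up to $\sqrt\kappa$. This allows about $(\kappa/\gamma^2)^{1/6}$ oscillations, and at resonance each one stretches a tangent vector by a constant factor.

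The four lemmas below make this precise. Their complete proofs are in Appendices A–C.

### 4.2 The Langevin flow contains a Hamiltonian flow

Define $\varphi$, $s$ and $\psi$, all zero at $t=0$, by
$$\dot\varphi=1-\gamma\sin\varphi\cos\varphi,\qquad\dot s=\gamma\sin^2\varphi,\qquad\dot\psi=k-\gamma\sin\varphi\cos\varphi.\tag{6}$$
For $k=1$ we have $\psi=\varphi$. From now on $\tau$ and $\lambda$ are evaluated at $s=s(t)$.

**Lemma 2.** *In the coordinates $X=x\cos\varphi-v\sin\varphi$, $Y=x\sin\varphi+v\cos\varphi$, the law $p_t$ is $e^{-U_s}\times\mathcal N(0,I)$, and the $k$-flow is*
$$\dot X=\dot s\,(\nabla U_s(X)-X)-\dot\psi\,Y,\qquad\dot Y=\dot\psi\,\nabla U_s(X).\tag{7}$$

The $\dot s$ term is the Kim–Milman flow. The $\dot\psi$ terms are the Hamiltonian flow of $U_s(X)+|Y|^2/2$. By (4) the vector field is globally Lipschitz, and the flow maps are $C^1$ diffeomorphisms.

With $G(t)=\nabla^2U_s(X_t)$, tangent vectors satisfy
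$$\dot\xi=\dot s\,(G-I)\xi-\dot\psi\,\eta,\qquad\dot\eta=\dot\psi\,G\xi.\tag{8}$$
Call a piecewise continuous path of symmetric matrices *admissible* if $I\preceq G(t)\preceq\tau^{-1}I$, and let $\Phi_G(t)$ be the fundamental matrix of (8). The Jacobian of the $k$-flow is an orthogonal matrix times $\Phi_G(t)$ for an admissible $G$.

We will also use the variables $\tilde\xi=\xi/\sqrt\tau$ and $\theta=\int_0^t\dot\psi/\sqrt\tau$. By (5), equation (8) becomes
$$\dot{\tilde\xi}=\frac{\dot s}\tau(\tau G-I)\tilde\xi-\dot\theta\,\eta,\qquad\dot\eta=\dot\theta\,\tau G\tilde\xi.\tag{9}$$

### 4.3 An energy estimate

**Lemma 3.** *Let $k=1$ and $N=\int_0^\infty\sqrt\lambda\,|\dot\psi|\,dt$. Every admissible path satisfies*
$$\|\Phi_G(t)^{\pm1}\|\le\kappa\,e^{N/\sqrt8}.$$
*Moreover $N\le C((\kappa/\gamma^2)^{1/6}+1/\gamma)$ for an absolute constant $C$. For fixed $\gamma$, $N/\sqrt8\sim c_*(\kappa/\gamma^2)^{1/6}$ as $\kappa\to\infty$.*

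The proof tracks the energy of an oscillator whose stiffness is the midpoint of the admissible range.

### 4.4 Every admissible path is nearly realized

The Hessian along a trajectory is not a free input, since the potential determines both the Hessian and the trajectory. One extra coordinate removes this restriction.

**Lemma 4.** *Let $k\in\{0,1\}$. There are $t_0\in(0,1]$ and $c>0$, depending only on $\gamma$, with the following property. For any $\kappa>1$, any admissible $n\times n$ path $G$ on $[0,t_0]$ and any $d>n$, there are $p\in\mathcal P(d,\kappa)$ and a point at which the Jacobian $D_t$ of the $k$-flow satisfies*
$$\|D_t^{\pm1}\|\ge c\,\|\Phi_G(t_0)^{\pm1}\|\qquad\text{for all }t\ge t_0.$$

The extra coordinate starts far from the origin and serves as a clock. We write the desired Hessians along its long route, so slowly that convexity is preserved.

### 4.5 A resonant path

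**Lemma 5.** *Let $k=1$ and fix $\gamma$. As $\kappa\to\infty$, there are admissible $2\times2$ paths with*
$$\ln\|\Phi_G(t_0)^{\pm1}\|\ge(c_*-o(1))(\kappa/\gamma^2)^{1/6},$$
*and admissible scalar paths with $\ln\|\Phi_G(t_0)^{\pm1}\|=\Omega(\kappa^{1/6})$.*

The extremal Hessian has one stiff and one soft direction. These rotate at $\sqrt{3/8}$ times the stiff frequency.

### 4.6 Putting components together

Lemmas 2 and 3 give the upper bounds in Theorem 1. Lemmas 4 and 5 give the lower bounds in part (a).

For the lower bound in part (b), put $M=\max(M^+,M^-)$. It is nondecreasing in $\kappa$, and also in $d$, because we can add standard Gaussian coordinates. For $p=\mathcal N(0,I/\kappa)$ the map $T_t$ is linear and the covariance of $p_t$ tends to $I$. Hence
$$\ln M\ge\tfrac12\ln\kappa\ge\ln2.$$
Theorem 2 gives $\ln M\ge c(\kappa/\gamma^2)^{1/6}-\frac12\ln\kappa-C$ for $\gamma\le\sqrt\kappa$, and this is trivial for larger $\gamma$. The end of Appendix D gives $\ln M\ge c/\gamma-C$. The first bound absorbs the subtracted terms in the other two, which proves part (b). ∎

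## 5 Related Work

Lipschitz transport from the Gaussian to strongly log-concave measures begins with Caffarelli (2000). Kim and Milman (2012) obtained such maps from heat flow, and Mikulincer and Shenfeld (2023) bounded both the map and its inverse. Extensions include Fathi et al. (2023), Brigati and Pedrotti (2024), and Conforti and Eichinger (2025). These works concern overdamped dynamics. Given Lemma 2, the singular value bound in Theorem 3(b) is the known heat-flow bound.

The conditioning of coupling flows was studied by Koehler et al. (2021), Lee et al. (2021) and Draxler et al. (2024). Iske and Schönlieb (2026) use overdamped probability flows to study bi-Lipschitz normalizing flows. For kinetic models, Strasman et al. (2025) bound the Lipschitz constant of the score and prove Wasserstein convergence of the stochastic sampler. We know of no earlier sharp bounds for $T_t$ or $S_t$, and of no correction to the lemma of Lee et al.

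Parametric resonance is classical (Magnus and Winkler, 1966), as is the instability of a rotating anisotropic oscillator. Lessard et al. (2016) showed that a momentum method tuned for quadratics can fail on other convex potentials. Bou-Rabee (2026) proves related obstructions for kinetic Langevin splittings. Those results concern discrete algorithms, whereas the instability here belongs to an exact flow whose marginals converge.

## 6 Conclusion

The marginals of underdamped Langevin dynamics say little about the conditioning of a flow that realizes them. Depending on the Hamiltonian component, the worst-case Lipschitz constant of the generator is $1$, $\Theta(\kappa^{1/3})$ or $\exp\Theta(\kappa^{1/6})$.

We leave two questions open. Our exponential lower bounds need $d\ge2$, and we do not know whether $T_t$ is polynomially conditioned for $d=1$. Also, Theorem 2 bounds a second moment, and we do not know whether exponential growth can have constant probability in fixed dimension.

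## References

- E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.* 110, 1992.
- N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.
- G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- G. Conforti and K. Eichinger. A coupling approach to Lipschitz transport maps. arXiv:2502.01353, 2025.
- T. Dockhorn, A. Vahdat and K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. *ICLR*, 2022.
- F. Draxler, S. Wahl, C. Schnörr and U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024.
- M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786, 2023.
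- M. Iske and C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge, 1995.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
- F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.
- H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951; *NeurIPS*, 2021. Section numbers refer to the arXiv version.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
- Y.-A. Ma, N. Chatterji, X. Cheng, N. Flammarion, P. Bartlett and M. Jordan. Is there an analog of Nesterov acceleration for gradient-based MCMC? *Bernoulli* 27, 2021.
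- W. Magnus and S. Winkler. *Hill's Equation*. Interscience, 1966.
- D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Lecture Notes in Math.* 2327, 2023.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- S. Strasman, S. Surendran, C. Boyer, S. Le Corff, V. Lemaire and A. Ocello. Wasserstein convergence of critically damped Langevin diffusions. arXiv:2511.02419, 2025.

## A Proof of Lemma 2

Let $a=(\cos\varphi,-\sin\varphi)$ and $b=(\sin\varphi,\cos\varphi)$, so that $z=aX+bY$. Differentiating and using (6) shows that $e^{tA}e_1=e^{-s}a$.

Thus $z_t$ is $e^{-s}a\,x_0$ plus an independent centered Gaussian whose law does not depend on $p$. When $p=\mathcal N(0,I)$ the process is stationary, so this Gaussian has covariance $I-e^{-2s}aa^\top$. This identifies $p_t$.

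Write $W=\nabla U_s(X)-X$. Then $\nabla\ln p_t=-z-aW$, and (2) becomes
$$\dot z=(1-k)Jz-\gamma\sin\varphi\;e_2W-kJa\,W.$$
We have $Ja=-b$, $Jb=a$, $e_2=-a\sin\varphi+b\cos\varphi$, $\dot a=-\dot\varphi b$ and $\dot b=\dot\varphi a$. Therefore
$$\dot X=(1-k-\dot\varphi)Y+\gamma\sin^2\varphi\;W,\qquad\dot Y=(\dot\varphi-1+k)X+(k-\gamma\sin\varphi\cos\varphi)W.$$
Since $\dot\psi=\dot\varphi-1+k$, this is (7). ∎

We record three consequences of (6).

**Growth of $s$.** The equation for $\varphi$ is scalar and autonomous with $\dot\varphi(0)=1$, so $\dot\varphi>0$ always. Also $\dot\varphi\le2$. This is clear for $\gamma\le2$, and for $\gamma>2$ the angle stays below $\pi/4$. Hence $ds/d\varphi\ge\frac\gamma2\sin^2\varphi$, and for an absolute $c>0$,
$$s\ge c\gamma\min(\varphi^3,\varphi).\tag{10}$$

**Early times.** As $t\to0$ we have $\varphi\sim t$ and $\dot s\sim\gamma t^2$. Moreover $\dot\psi\to1$ if $k=1$, and $\dot\psi\sim-\gamma t$ if $k=0$. Fix $t_0=t_0(\gamma)\le1$ so that, on $(0,t_0]$, these relations hold within a factor of two and $|\psi|<\pi/2$.

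**Late times.** Let $k\in\{0,1\}$. The matrix of (8) is skew-symmetric up to an error $O_\gamma(\lambda)$. Since $e^{-s}=|e^{tA}e_1|$ decays exponentially, (5) gives $\int_{t_0}^\infty\lambda\,dt=O_\gamma(1)$. So every admissible path satisfies
$$\big\|\big(\Phi_G(t)\Phi_G(t_0)^{-1}\big)^{\pm1}\big\|\le C(\gamma)\qquad(t\ge t_0).\tag{11}$$

## B Proof of Lemma 3

Put $\mu=1+\lambda/2$ and $F=\mu|\xi|^2+|\eta|^2$. By (8),
$$\dot F=\dot\mu|\xi|^2+2\mu\dot s\langle(G-I)\xi,\xi\rangle+2\dot\psi\langle\eta,(G-\mu I)\xi\rangle.$$
Since $\dot\mu=-\lambda(1+\lambda)\dot s$, the first term lies in $[-2\lambda\dot sF,0]$. The second lies in $[0,2\lambda\dot sF]$. Since $\|G-\mu I\|\le\lambda/2$, the third has absolute value at most
$$|\dot\psi|\frac{\lambda}{2\sqrt\mu}F\le|\dot\psi|\sqrt{\lambda/2}\;F.$$
By (5), $|\ln(F(t)/F(0))|\le\ln\kappa+N/\sqrt2$. As $1\le\mu\le\kappa$, the bound on $\Phi_G^{\pm1}$ follows.

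Now consider $N=\int\sqrt\lambda\,d\varphi$. By (5) and (10), the range $\varphi\ge1$ contributes at most
$$\int_0^\infty(e^{2c\gamma\varphi}-1)^{-1/2}d\varphi=O(1/\gamma).$$
On $\varphi\le1$, substitute
$$\varphi=\Big(\frac3{2\gamma\kappa}\Big)^{1/3}u.\tag{12}$$
This range contributes $(3/2)^{1/3}(\kappa/\gamma^2)^{1/6}\int\sqrt{\lambda/\kappa}\,du$. By (5) and (10), $\lambda/\kappa\le\min(1,Cu^{-3})$, which gives the uniform bound on $N$.

For fixed $\gamma$ and $u$ we have $2\kappa s\to u^3$, and so $\kappa\tau\to1+u^3$. By dominated convergence the integral tends to
$$\int_0^\infty\frac{du}{\sqrt{1+u^3}}=\frac{\Gamma(1/3)\Gamma(1/6)}{3\sqrt\pi}.$$
This gives the constant $c_*$. ∎

## C Lower bounds from admissible paths

### C.1 Proof of Lemma 4

By adding standard Gaussian coordinates, we may assume $d=n+1$. We write points as $(y_0,y)\in\mathbb R\times\mathbb R^n$.

We will find trajectories along which the Hessian is block diagonal at all times, with $y$-block arbitrarily close to $G$ in $L^1[0,t_0]$. This suffices. Indeed, $\Phi_G(t_0)$ depends continuously on $G\in L^1$, and (11) handles later times. Throughout, $\kappa$ and $G$ are fixed.

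**The potential.** The function $m(t)=e^{-s}\cos\psi$ is strictly decreasing on $[0,t_0]$. The map $g_s$ is a homeomorphism from $\{I\preceq K\preceq\kappa I\}$ onto $\{I\preceq G\preceq\tau^{-1}I\}$. We can therefore write
$$G(t)=g_{s(t)}\big(K(m(t))\big)$$
with $K$ piecewise continuous. Put $\bar\kappa=(1+\kappa)/2$. Extend $K$ to $\mathbb R$ by constants, mollify it, and shrink it slightly towards $\bar\kappa I$. This changes $G$ arbitrarily little in $L^1$. So we may assume that $K$ is smooth, has bounded derivatives, and has spectrum in a compact subset of $(1,\kappa)$.

For large $R$, let $\chi(y)\in[0,1]$ be a fixed smooth function of $\ln|y|/\ln R$ that equals $1$ for $|y|\le R^{1/8}$ and $0$ for $|y|\ge R^{1/4}$. Then $|y||\nabla\chi|+|y|^2\|\nabla^2\chi\|=O(1/\ln R)$. Define
$$U(y_0,y)=\tfrac12(1+R^{-1/4})y_0^2+\tfrac12\,y^\top\big[\chi(y)K(y_0/R)+(1-\chi(y))\bar\kappa I\big]y.$$
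Its Hessian has the following blocks:

- the $y$-block is $\chi K+(1-\chi)\bar\kappa I+O(1/\ln R)$;
- the $y_0$-entry is $1+R^{-1/4}+O(R^{-3/2})$;
- the mixed block is $O(R^{-3/4})$.

Hence $p\propto e^{-U}$ lies in $\mathcal P(d,\kappa)$ for large $R$.

**The trajectory.** Start (7) at $X=(R,0)$, $Y=0$. Every $U_s$ is even in $y$. So the $y$-components of $X$ and $Y$ stay zero, and the Hessian along the trajectory is block diagonal.

Consider $\mu_{s,X}$ at $X=(X_0,0)$. Integrating out $y$ leaves a Gaussian density in $y_0$ multiplied by a weight. The Gaussian has mean $e^{-s}X_0/(1+\sigma^2R^{-1/4})$ and variance at most $1$. The weight varies by a factor of at most $\kappa^{n/2}$, because the second term of $U$ lies between $|y|^2/2$ and $\kappa|y|^2/2$. Therefore, for all $s>0$,
$$\mathbb E_{\mu_{s,X}}\Big|y_0-\frac{e^{-s}X_0}{1+\sigma^2R^{-1/4}}\Big|^2\le\kappa^{n/2}.\tag{13}$$
Also $\partial_0U-y_0=R^{-1/4}y_0+O(R^{-1/2})$. By (3) and (13),
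$$|\partial_0U_s(X)-X_0|\le R^{-1/4}(|X_0|+O(1)).$$
Grönwall's inequality applied to (7) now gives $X_0(t)/R\to\cos\psi(t)$, uniformly on $[0,t_0]$, as $R\to\infty$.

**The Hessian.** Fix $t\in(0,t_0]$. By (13), $y_0/R\to m(t)$ in probability under $\mu_{s,X(t)}$. Given $y_0$, the unnormalized density of $y$ is even and is at most $e^{-|y|^2/2}$. On $|y|\le R^{1/8}$ it equals
$$\exp\big(-\tfrac12y^\top(K(y_0/R)+e^{-2s}\sigma^{-2}I)y\big).$$
By dominated convergence, $\operatorname{Cov}(y)\to(K(m(t))+e^{-2s}\sigma^{-2}I)^{-1}$. By (3), the $y$-block of $\nabla^2U_s(X(t))$ tends to $G(t)$. These blocks are bounded by $\kappa$, so they also converge in $L^1$. ∎

### C.2 Proof of Lemma 5

Fix $L>0$, and let $t_1$ be the time at which $u=L$ in (12). For large $\kappa$ we have $t_1<t_0$. As in Appendix B,
$$\theta(t_1)\sim\Big(\frac32\Big)^{1/3}\Big(\frac\kappa{\gamma^2}\Big)^{1/6}\int_0^L\frac{du}{\sqrt{1+u^3}}.\tag{14}$$

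Identify $\mathbb R^2$ with $\mathbb C$. Let $\Pi(\theta)$ be the orthogonal projection onto the line $e^{i\omega\theta}\mathbb R$, where $\omega^2=3/8$. Take
$$G=\tau^{-1}\Pi(\theta)+I-\Pi(\theta)\quad\text{on }[0,t_1],\qquad G=I\quad\text{on }(t_1,t_0].$$
This path is admissible, and on $(t_1,t_0]$ equation (8) is a rotation.

On $[0,t_1]$ we have $\tau=O(1/\kappa)$ and $\dot s/(\tau\dot\theta)=O(\kappa^{-1/6})$. With primes denoting derivatives in $\theta$, equation (9) is therefore
$$\tilde\xi'=-\eta,\qquad\eta'=\Pi(\theta)\tilde\xi,\tag{15}$$
up to a linear perturbation whose norm is uniformly $o(1)$.

In the frame $(u,w)=e^{-i\omega\theta}(\tilde\xi,\eta)$, system (15) has constant coefficients:
$$u'=-i\omega u-w,\qquad w'=-i\omega w+\operatorname{Re}u.$$
As a real system on $\mathbb R^4$, it has characteristic polynomial
$$\alpha^4+(1+2\omega^2)\alpha^2-\omega^2(1-\omega^2)=\big(\alpha^2-\tfrac18\big)\big(\alpha^2+\tfrac{15}8\big).$$
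In a fixed real basis its matrix is thus the direct sum of $1/\sqrt8$, $-1/\sqrt8$ and a skew-symmetric block.

Apply Lemma 1 with $\delta=o(1)$. Then apply it in reversed time, exchanging the two real eigendirections. Returning from $\tilde\xi$ to $\xi$ costs a factor of at most $\sqrt\kappa$, so
$$\ln\|\Phi_G(t_0)^{\pm1}\|\ge(1-o(1))\,\theta(t_1)/\sqrt8-O(\ln\kappa).$$
Now use (14) and let $L\to\infty$ slowly.

In the scalar case, let $\Pi(\theta)$ be periodic, equal to $1$ for a time $\pi/2$ and then $0$ for a time $3$. The period map of (15) is
$$\begin{bmatrix}1&-3\\0&1\end{bmatrix}\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
which has trace $-3$ and determinant $1$. By Floquet's theorem, a real periodic change of basis turns (15) into the constant system $\operatorname{diag}(\rho,-\rho)$ with $\rho>0$. The same argument applies, with $L=1$. ∎

## D Proof of Theorem 2

In this appendix $k=1$, all constants are absolute, and $\tau$ and $\theta$ are defined with $\kappa/2$ in place of $\kappa$. Thus $\tau$ starts at $\tau_0=2/\kappa$. Put $r=\tau_0e^{-2s}/\tau$. It decreases from $1$ and satisfies $\dot r=-2r\dot s/\tau$.

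### D.1 The smoothed potential

The polynomial $h(q)=\operatorname{Re}(\bar q_1^{\,2}q_2^2)$ is harmonic and homogeneous of degree four. So the density $n_a$ of $\mathcal N(0,aI_4)$ satisfies Hobson's identity $h(\nabla)n_a=a^{-4}h\,n_a$. The density in the theorem is therefore
$$p=n_{\tau_0}-\frac{\varepsilon\tau_0^2}{64}\,h(\nabla)n_{\tau_0/2}.$$
Ornstein–Uhlenbeck smoothing maps $n_{\tau_0}$ to $n_\tau$, and maps $h(\nabla)n_{\tau_0/2}$ to $e^{-4s}h(\nabla)n_{\tau(1-r/2)}$. With $q=X/\sqrt\tau$, it follows that $U_s(X)=|q|^2/2+P_r(q)+\text{const}$, where
$$P_r(q)=-\ln\Big(1-\frac{\varepsilon r^2}{(2-r)^6}\,h(q)\,e^{-r|q|^2/(4-2r)}\Big).$$
For small $\varepsilon$ we have $\|\nabla^2P_1\|\le1/2$ everywhere, so $p\in\mathcal P(4,\kappa)$. On $|q|\le2$, the first three derivatives of $P_r$ are $O(\varepsilon r^2)$.

### D.2 An unstable circular orbit

The function $P_r$ is invariant under $q\mapsto e^{i\theta}q$. In the variables $\zeta=(u,w)=e^{-i\theta}(q,Y)\in\mathbb C^4$, equation (7) becomes
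$$\dot u=\dot\theta(-iu-w)+\frac{\dot s}\tau\nabla P_r(u),\qquad\dot w=\dot\theta\big(-iw+u+\nabla P_r(u)\big).\tag{16}$$
Since $\nabla P_r$ vanishes where $u_2=0$, the point $\zeta_*=((1,0),(-i,0))$ is fixed for all $t$. There the Hessian of $P_r$ acts by $(u_1,u_2)\mapsto(0,\nu\bar u_2)$, where
$$\nu=2\varepsilon r^2(2-r)^{-6}e^{-r/(4-2r)}\asymp\varepsilon r^2.$$

Linearize the terms multiplying $\dot\theta$ at $\zeta_*$. The result is skew-symmetric on $(u_1,w_1)$. On $(u_2,w_2)$, for frozen $\nu$, it is equivalent to
$$u_2''+2iu_2'+\nu\bar u_2=0.$$
The characteristic polynomial is $\alpha^4+4\alpha^2-\nu^2$. Its roots are $\pm\rho$ and $\pm i\Omega$, where
$$\Omega=\big(2+\sqrt{4+\nu^2}\big)^{1/2},\qquad\rho=\nu/\Omega\asymp\varepsilon r^2.$$

In the coordinates $(\operatorname{Re}u_2,\operatorname{Im}u_2,\operatorname{Re}u_2',\operatorname{Im}u_2')$, the eigenvector for a root $\alpha$ is $(1,b,\alpha,\alpha b)$ with $b=(\alpha+\nu/\alpha)/2$. Since $\nu/\rho=\Omega$, these vectors are smooth in $\nu$ up to $\nu=0$. There they equal $(1,\pm1,0,0)$ and $(1,\pm i,\pm2i,-2)$, which are linearly independent.

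So for small $\varepsilon$ there is a real basis $Q(\nu)$ of $\mathbb R^8$ in which the linearization is the direct sum of $\rho$, $-\rho$ and a skew-symmetric matrix $B_0$. The matrices $Q$, $Q^{-1}$ and $dQ/d\nu$ are bounded. In the coordinates $y=(y_+,y_-,y_\circ)=Q(\nu)^{-1}(\zeta-\zeta_*)$, equation (16) reads
$$\dot y=\dot\theta\,(\rho y_+,-\rho y_-,B_0y_\circ)+E_t(y),\qquad E_t(0)=0.$$

Fix a final time $T$, and put
$$\Theta=\int_0^Tr^2\dot\theta\,dt,\qquad a=\frac{a_0}{1+\Theta}.$$
Here $a_0$ is a constant so small that $|y|\le2a_0$ implies $|\zeta-\zeta_*|\le1$. For $|y|\le2a$,
$$\|DE_t(y)\|\le C\big(|\dot\nu|+\varepsilon r^2\dot s/\tau+\varepsilon a\,r^2\dot\theta\big).$$
The three terms come from the moving basis, the $\dot s$ term of (16), and the Taylor remainder of $\nabla P_r$. Each has integral $O(\varepsilon)$ over $[0,T]$, because $r$ is monotone, $r^2\dot s/\tau=-r\dot r/2$, and $a\Theta\le a_0$.

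Multiply $E_t$ by a fixed smooth cutoff in $y/a$ that equals $1$ on $|y|\le a$ and $0$ on $|y|\ge2a$. Now fix $\varepsilon$ so small that the modified term has a global Lipschitz constant $e(t)$ with $\int_0^Te\le1/10$.

### D.3 The second moment

Write $y_*=(y_-,y_\circ)$, and apply Lemma 1 to the variational equation of the modified system. For each fixed $y_*(0)$, the map $f:y_+(0)\mapsto y_+(T)$ satisfies $f'\ge\frac12e^{c\Theta}$. In particular, $f$ is a bijection of $\mathbb R$.

Let $\mathcal E$ be the set of initial points with $|y_*(0)|\le a/4$ and $|y_+(T)|\le a/4$. For such a trajectory, let $H=\max_{[0,T]}|y|$. Integrating $y_*$ forwards and $y_+$ backwards gives
$$|y_*(t)|,\ |y_+(t)|\le a/4+H/10.$$
Hence $H\le5a/8$. So this trajectory and its neighbours solve the unmodified system. Moreover $|z_t|\le|\zeta(t)|<3$ along it.

For each $y_*(0)$ in the seven-dimensional ball of radius $a/4$, the integral of $f'$ over the corresponding slice of $\mathcal E$ equals $a/2$. Hence
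$$\int_{\mathcal E}(f')^2\,dy\ge c\,a^8e^{c\Theta}.$$
The density of $\zeta(t)$ is $(2\pi)^{-4}e^{-|\zeta|^2/2-P_r(u)}$, which is bounded below on $|\zeta-\zeta_*|\le1$. Returning to the variable $z$ costs a factor $O(\sqrt\kappa)$ in the norm of the Jacobian. Absorbing $a^8$ into the exponential, we obtain
$$\mathbb E_{p_0}\big[\|DT_T\|^2\,\mathbf 1_{\mathcal E}\big]\ge\frac c\kappa\,e^{c\Theta}.\tag{17}$$
For the inverse, reverse time, exchange $y_+$ and $y_-$, and integrate over the final point. Since $T_T$ pushes $p_0$ to $p_T$, this gives the same bound for $\|DT_T(z)^{-1}\|^2$.

It remains to bound $\Theta$. While $s\le\tau_0$ we have $\tau\le3\tau_0$ and $r\ge1/(3e)$. So if the angle reaches $\varphi_1$ by time $T$ with $s\le\tau_0$, then $\Theta\ge c\sqrt\kappa\,\varphi_1$.

Take $\varphi_1=\frac12(\gamma\kappa)^{-1/3}$. Since $\gamma\le\sqrt\kappa$, we have $\gamma\varphi_1\le1/2$, so $\dot\varphi\ge1/2$ until $\varphi_1$ is reached. This happens by time $(\gamma\kappa)^{-1/3}$, and at that moment $s\le2\gamma\varphi_1^3/3\le\tau_0$. Thus $\Theta\ge c(\kappa/\gamma^2)^{1/6}$, which proves Theorem 2. ∎

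Finally, let $\kappa=4$ and $\gamma\le1$. Then $\dot\varphi\ge1/2$ always and $s\le2\gamma\varphi$, so we may take $\varphi_1=1/(4\gamma)$. Now (17) gives $\ln M\ge c/\gamma-C$, as used in Section 4.6. For $\gamma>1$ that bound is trivial.

## E Proof of Theorem 3

### E.1 The score-based flow

Let $k=0$. Constants here depend on $\gamma$. By (11), it suffices to prove the upper bounds on $[0,t_0]$. There $|\dot\psi|\asymp t$ and $\tau\asymp\ell^3$, where $\ell=t+\kappa^{-1/3}$. Also $\dot\psi^2\le\gamma\dot s$, by (6).

**The forward map.** By (9) and $0\preceq\tau G\preceq I$,
$$\tfrac d{dt}(|\tilde\xi|^2+|\eta|^2)\le|\dot\theta|(|\tilde\xi|^2+|\eta|^2).$$
Since $|\dot\theta|\le Ct^{-1/2}$ is integrable, $\|\Phi_G(t)\|\le C\sqrt\kappa$.

**The inverse map.** Put $H=G-I$ and $F=|\xi|^2+w|\eta|^2$, where $w=c_0\ell^2$. By (8),
$$\dot F=2\dot s\langle H\xi,\xi\rangle+2w\dot\psi\langle H\xi,\eta\rangle+\frac{2w}\ell|\eta|^2+2(w-1)\dot\psi\langle\xi,\eta\rangle.$$
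Completing the square shows that the first two terms sum to at least
$$-\frac{w^2\dot\psi^2}{2\dot s}\langle H\eta,\eta\rangle\ge-\frac\gamma2w^2\lambda|\eta|^2.$$
Since $w\lambda\le Cc_0/\ell$, the third term absorbs this if $c_0$ is small. The last term has absolute value at most $CtF/\sqrt w\le CF$. Thus $\dot F\ge-CF$, and
$$|\xi(0)|^2+c_0\kappa^{-2/3}|\eta(0)|^2\le C\big(|\xi(t)|^2+|\eta(t)|^2\big).$$
At time $0$ we have $(X,Y)=(x,v)$, so this proves both claims about $S_t^{-1}$.

**Sharpness.** For $p=\mathcal N(0,I/\kappa)$, the linear map $S_t$ sends covariance $\operatorname{diag}(1/\kappa,1)$ to a covariance that is at least $\tau I$. In the variables (9) it is rotation by $\theta$. So the image of the unit vector $(\xi,\eta)=(e_1,0)$ has norm at least $\sqrt{\kappa\tau}$, which is at least $c\sqrt\kappa$ for $t\ge1$.

For the inverse, take the scalar path $G=1/\tau$ up to $t_1=t_0\kappa^{-1/3}$, and $G=1$ afterwards. On $[0,t_1]$, equation (9) is again a rotation, so
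$$\eta(0)=-\frac{\sin\theta}{\sqrt\tau}\,\xi(t)+\cos\theta\;\eta(t).\tag{18}$$
At $t_1$ we have $|\theta|\asymp\kappa^{-1/6}$ and $\tau\asymp1/\kappa$. After $t_1$, equation (8) is a rotation. Thus $\|\Phi_G(t_0)^{-1}\|\ge c\kappa^{1/3}$, and Lemma 4 completes part (a).

### E.2 The corrected flow

If $k=\gamma\sin\varphi\cos\varphi$, then $\dot\psi=0$. So $\eta$ is constant and $0\le\frac d{dt}\ln|\xi|\le\lambda\dot s$. By (5), all singular values lie in $[1,\sqrt\kappa]$.

Conversely, take any $k$ and $p=\mathcal N(0,I/\kappa)$. Then (18) holds at all times. Since $\tau<1$, the inverse map can be a contraction only if $\sin\theta=0$. By continuity $\theta\equiv0$, and hence $\dot\psi\equiv0$. ∎

### E.3 Recovering the approximation theorem

An affine coupling block fixes some coordinates and applies to the others an entrywise affine map whose coefficients depend on the fixed ones.

**Corollary.** *For $p\in\mathcal P(d,\kappa)$ and $0<\epsilon<1$, there are a ball $\mathcal C\subset\mathbb R^{2d}$ and an invertible composition $f$ of polynomial affine coupling blocks such that*
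$$W_1\big(f_\#(p^*|_{\mathcal C}),p_0\big)\le\epsilon,$$
*and the singular values of $Df$ lie in $[(1-\epsilon)\kappa^{-1/2},1+\epsilon]$ on $\mathcal C$. Here $p^*|_{\mathcal C}$ is $p^*$ conditioned on $\mathcal C$.*

*Proof.* Let $\Psi$ be the flow of $(\nabla U_s(X)-X,0)$ from $s=s_1$ back to $s=s_0>0$. It is smooth, has singular values in $[\kappa^{-1/2},1]$, and pushes $e^{-U_{s_1}}\times\mathcal N(0,I)$ to $e^{-U_{s_0}}\times\mathcal N(0,I)$. For small $s_0$, large $s_1$ and large $\mathcal C$, it therefore has Wasserstein error at most $\epsilon/2$.

It remains to approximate $\Psi$ in $C^1(\mathcal C)$, which we do by splitting in the manner of Andersén and Lempert (1992). We may replace the vector field by one that is piecewise constant in time and has the form $(g(X),0)$ with $g$ polynomial. Write
$$(g,0)=(g,-Dg^\top Y)+(0,Dg^\top Y).$$

The first summand is the Hamiltonian field of $\langle Y,g(X)\rangle$. This polynomial is a linear combination of powers of linear forms. Each power generates a shear $z\mapsto z+c\langle l,z\rangle^mJl$, which is conjugate to a coupling block by a rotation. Rotations are products of elementary linear shears, and these are blocks.

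The second summand is a sum of fields $b(X)Y_i\,\partial/\partial Y_j$. An Euler step of size $h$ for such a field is a block. When $i=j$ we use the positive multiplier $1+hb+h^2b^2$, so that the block is globally invertible.

The resulting splitting scheme converges on compact sets as $h\to0$. Applying the same fact to the variational equation gives convergence in $C^1$. ∎

## F Other variances for the padding

Let $v_0\sim\mathcal N(0,\beta I)$, and put $m=e^{tA}e_1$ and $n=e^{tA}e_2$. If $p$ is standard Gaussian, then $z_t$ has covariance
$$\Sigma=I-(1-\beta)nn^\top,$$
whose eigenvalues lie between $1$ and $\beta$. Choose a smooth $2\times2$ matrix $L$ with $LL^\top=\Sigma$, $\det L>0$ and $L^{-1}m=e^{-s}e_1$. This defines $s$. As in Appendix A, for general $p$ the vector $\zeta=(X,Y)=L^{-1}z$ has law $e^{-U_s}\times\mathcal N(0,I)$.

Put $b=L^{-1}e_2$ and $W=\nabla U_s(X)-X$. Substituting $\nabla\ln p_t=-L^{-\top}(\zeta+e_1W)$ into (2) gives
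$$\dot\zeta=B\zeta+\big(\gamma b_1^2,\ k/\det L+\gamma b_1b_2\big)\,W,$$
where the $2\times2$ matrix $B$ does not depend on $p$. Taking $p=\mathcal N(0,I)$ shows that $B$ is skew-symmetric, say $Be_1=\dot\psi e_2$. Taking a translate of this Gaussian and comparing means gives
$$\dot s=\gamma b_1^2,\qquad\dot\psi=k/\det L+\gamma b_1b_2.$$
So (7) holds again.

As $t\to0$,
$$b_1=e^sm^\top\Sigma^{-1}e_2=-t+O(t^2),\qquad b_2\to\beta^{-1/2},\qquad\det L\to\beta^{1/2}.$$
Hence $\dot s\sim\gamma t^2$. For $k=1$ we get $\dot\psi\to\beta^{-1/2}$. For $k=0$ we get $\dot\psi\sim-\gamma t/\sqrt\beta$ and $\dot\psi^2\le C\dot s$. Finally, $L^{\pm1}$, $\dot s$ and $\dot\psi$ are bounded, and $e^{-s}$ decays exponentially.

These are the only properties needed for Theorems 1(a) and 3(a), once (12) is read as a substitution for $t$ on $[0,t_0]$. The leading terms of $N$ and of (14) are multiplied by $\beta^{-1/2}$. This proves Remark 4. ∎
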